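\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Truthful-in-Expectation Single-Price\\ Initial Coin Offering Mechanism under a Gini Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Wang and Sakurai asked how to sell a coin to $n$ budget-constrained agents at a single price, subject to a cap on the Gini index of the allocation. Their mechanism is not truthful. We propose a prior-free mechanism that is exactly truthful in expectation, for private valuations and private hard budgets of at least one monetary unit. In every realization, it sells the whole coin at one price and meets the Gini cap. Suppose that the cap is fixed and that all winner numbers above some minimum are allowed. Then, on every type profile and with high probability, the revenue is at least the first-best revenue that remains after an adversary removes $O(\log n+\log(1+\log \OPT))$ agents, where $\OPT$ is the first-best revenue. We show that for failure probability $n^{-2}$, every mechanism that is truthful in expectation needs $\Omega(\log n)$ removals. Universally truthful mechanisms need $\Omega(\sqrt n)$ removals, and deterministic truthful mechanisms need $\Omega(n)$.
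\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design; Initial Coin Offering; Gini Index; Private Budgets

\section{Introduction}\label{sec:intro}

An Initial Coin Offering (ICO) sells a new coin to thousands of investors at once. The issuer wants revenue, but also wants the coin to be widely held, and the investors expect a common exchange rate. Guo, Wang and Sakurai~\cite{GWS} turned these wishes into a mechanism design problem. The whole coin must be sold, at a single price, within the agents' private budgets, and the Gini index of the allocation must not exceed a cap $g$.

Their \emph{Gini mechanism} collects budgets and sets the highest price that these constraints permit. It is not truthful. An agent whose valuation is close to the price can gain by understating her budget, which is the familiar demand reduction problem of uniform-price auctions~\cite{ACPRW}. The analysis in~\cite{GWS} gives sufficient conditions for simple best responses and computes approximate equilibria numerically. It also shows that the equilibrium revenue tends to the first-best revenue when types are \emph{i.i.d.} and a constant number of winners is allowed. This leaves open whether such a sale can be made truthful, and how much revenue that costs in a given finite market.

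The Gini cap is an awkward constraint for a truthful mechanism. Excluding an agent can violate it, and small agents are complements to large ones. For example, let $g=1/2$ and compute the index over all of $100$ agents. If $49$ agents have huge budgets and $51$ have budget $1$, then the Gini mechanism's price is $5100$. Each unit of a small budget supports about $100$ units of revenue.\footnote{The price here is homogeneous of degree one in the $51$ small budgets. So the example, slightly perturbed to remove ties, also shows that the derivative bound $(g+3)/(1-g)$ in~\cite[Proposition 8]{GWS} needs a further hypothesis. We do not use that bound.}

We propose the \emph{Gini candle mechanism}, an ascending auction that ends at a random time. We assume that budgets are hard, that valuations and budgets are at least one monetary unit, and, as in~\cite{GWS}, that there are no false names. The mechanism has the following properties.

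\begin{itemize}
\item It is prior-free. In every realization, it sells the whole coin at one price, meets the Gini cap and all budgets, and charges no buyer a price above her valuation (Theorem~\ref{thm:feasible}).

\item Whatever the others report, every agent maximizes her expected utility by reporting her true valuation and her true budget (Theorem~\ref{thm:truthful}). This holds exactly, in markets of every size.

\item Let $\OPT$ be the first-best revenue, and let $\OPT_{-D}$ be the first-best revenue after an adversary removes $D$ agents. If all winner numbers above a minimum are allowed, then on every profile and for every $D$,
\[
\Pr[\text{revenue}<\OPT_{-D}]\le 4n(1+\ln\OPT)\,e^{-gD/56}.
\]
For an arbitrary set of winner numbers with minimum $k_0$, the same holds for the benchmark $(1-D/k_0)\OPT_{-D}$ (Theorem~\ref{thm:revenue}).

\item The logarithmic number of removals is optimal. Fix $g$, suppose that $n$ is an allowed winner number, and ask for revenue $\OPT_{-D}$ with probability $1-n^{-2}$. Already on profiles with $\OPT\le 2n$, truthfulness in expectation forces $D=\Omega(\log n)$. Universal truthfulness forces $D=\Omega(\sqrt n)$, and deterministic truthfulness forces $D=\Omega(n)$ (Theorem~\ref{thm:lower}).
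\end{itemize}

The case $g=1$ is the classical auction of a divisible good with private budgets. Even there, we know of no earlier truthful mechanism that sells everything at one price with asymptotically optimal revenue. The random partition auction of Borgs et al.~\cite{BCIMS} is asymptotically optimal, but it uses two prices and may leave supply unsold. The adaptive clinching auction of Dobzinski, Lavi and Nisan~\cite{DLN} is also asymptotically optimal, and Bhattacharya et al.~\cite{BCMX} made it truthful in expectation for private budgets. It charges different agents different unit prices. Br\^anzei et al.~\cite{BFMZ} give a truthful single-price mechanism for \emph{known} budgets. They also prove that such a mechanism must discard supply if every agent is to receive a bundle that she demands. We avoid this by rationing. None of these mechanisms controls inequality.

We borrow several ideas. Deterring overstated budgets by a lottery is due to~\cite{BCMX}, although our lottery must also preserve the single price and the Gini cap. Capping large demands is the uniform rule~\cite{Sprumont}, which is also the Gini-minimizing allocation of~\cite{GWS}. Benchmarks that discount a few dominant agents are standard in prior-free design~\cite{GHKSW}. Our stopping probability is exponentially small in a distance from infeasibility, in the spirit of the exponential mechanism~\cite{MT} and of propose-test-release~\cite{DL}. In single-price auctions, such smoothing has been used to obtain \emph{approximate} truthfulness~\cite{MT,DEKRSZ}. Our main new step is to design the distance and the rationing rule together. An agent who understates her budget can make the auction more likely to stop at a given step, but her expected share at that step shrinks by at least the same factor (Proposition~\ref{prop:key}).

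\section{Model Description}

We use the model of~\cite{GWS}. One divisible coin is sold to $n$ agents. Agent $i$ has a private valuation $v_i$ for the whole coin and a private budget $b_i$. We measure money in the smallest denomination, and all valuations and budgets, true or reported, are real numbers that are at least $1$.

An allocation is a vector $a\ge 0$ with $\sum_i a_i=1$. The designer fixes a Gini cap $g\in(0,1]$ and a nonempty set $K\subseteq\{1,\ldots,n\}$ of allowed winner numbers. We write $k_0=\min K$.

\begin{definition}[Admissible allocation~\cite{GWS}]
An allocation is \emph{admissible} if, for some $k\in K$, there is a set of $k$ \emph{winners} who hold the whole coin and whose shares have Gini index at most $g$. A winner's share may be $0$.
\end{definition}

The choice $K=\{n\}$ gives the standard Gini index. For any vector $a\ge0$, let
\[
Q(a)=\sum_{i,j}\min\{a_i,a_j\}=\int_0^\infty \bigl|\{i:a_i>x\}\bigr|^2\,dx .
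\]
The Gini index of $k$ shares that sum to $1$ is $\frac1{2k}\sum_{i,j}|a_i-a_j|=1-Q(a)/k$. So an allocation is admissible exactly when, for some $k\in K$, it has at most $k$ positive entries and
\[
Q(a)\ge(1-g)k.
\]
Note that $Q$ is nondecreasing in every coordinate.

An outcome is a pair $(p,a)$, in which agent $i$ receives $a_i$ and pays $pa_i$. The revenue equals the price $p\ge0$. The outcome is \emph{feasible} if $a$ is admissible, $pa_i\le b_i$ for all $i$, and $v_i\ge p$ whenever $a_i>0$. Budgets are hard, as in~\cite{BCIMS,DLN,BCMX}: agent $i$'s utility is $(v_i-p)a_i$ if $pa_i\le b_i$, and $-\infty$ otherwise. We use the second case only to rule out overstated budgets, so it is not needed when budgets must be deposited.

\begin{definition}[Truthfulness]
A \emph{mechanism} maps each reported profile to a distribution over outcomes that are feasible for that profile. It is \emph{truthful in expectation} if reporting $(v_i,b_i)$ maximizes agent $i$'s expected utility, for all reports of the others. It is \emph{universally truthful} if it is a fixed distribution over deterministic truthful mechanisms.
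\end{definition}

\begin{definition}[Benchmarks]
$\OPT$ is the highest price of a feasible outcome. For a set $Z$ of agents, $\OPT_Z$ is the highest price of a feasible outcome that gives nothing to $Z$, or $0$ if there is none. Finally, $\OPT_{-D}=\min_{|Z|\le D}\OPT_Z$.
\end{definition}

$\OPT$ is the first-best revenue of~\cite{GWS}. Equal shares at price $1$ are always feasible, so $\OPT\ge1$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Informal description of the Gini candle mechanism:} The agents submit sealed budgets. A price clock rises, and each agent leaves when it reaches her valuation. At every step, we ask how many imaginary whales could be added, and then let down the seller, without endangering the sale. The auction stops with a probability that is exponentially small in this number. When it stops, the coin is divided as if the imaginary whales were present, and their part is raffled among the winners who have money left.
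}}
\end{center}

\section{Formal Mechanism Description}

We first describe a sale at a fixed price $p$. Its input is a \emph{demand vector} $d\in[0,\infty)^n$, where $d_i=b_i/p$ for an agent who is still active and $d_i=0$ for an agent who has left. Let $d_{(1)}\ge\cdots\ge d_{(n)}$ be the sorted demands. For $k\in K$ and $h>0$, define
\begin{align*}
N_k(x)&=\min\bigl\{k,\ |\{i:d_i>x\}|\bigr\},\\
M_k(h)&=\int_0^hN_k(x)\,dx=\sum_{j\le k}\min\{d_{(j)},h\},\\
Q_k(h)&=\int_0^hN_k(x)^2\,dx=Q\bigl((\min\{d_{(j)},h\})_{j\le k}\bigr),\\
X_k(h)&=\frac1h\int_h^{2h}N_k(x)\,dx=\sum_{j\le k}\chi(d_{(j)}/h),
\end{align*}
where $\chi(x)=\min\{1,\max\{0,x-1\}\}$. The function $N_k$ is nonincreasing, so $X_k(h)\le N_k(h)$.

Let $s>0$ be a real number of imaginary whales. The \emph{cap} of the pair $(k,s)$ is the unique $h>0$ with
\begin{equation}\label{eq:cap}
M_k(h)+sh=1 .
\end{equation}
The cap is nonincreasing in $k$, in $s$ and in $d$. With this $h$, the \emph{reserve surplus} and the \emph{Gini surplus} of the pair are
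\[
\alpha_k(s)=X_k(h)-4s,\qquad \beta_k(s)=Q_k(h)-(1-g)k-s .
\]
Both are continuous in $(s,d)$. We say that $(k,s)$ \emph{passes} at $d$ if both are nonnegative. A passing pair has $s\le k/4$. We will often use the following \emph{locality}: the cap and the Gini surplus depend only on $N_k$ on $[0,h)$, and the reserve surplus depends only on $N_k$ on $[0,2h)$.

The next inequality will be used twice.

\begin{proposition}\label{prop:integral}
Let $\varphi\ge0$ be bounded, nonincreasing and integrable on $[0,\infty)$. Let $\psi\ge\varphi$ be integrable on $[0,h)$, with $\int_0^h\psi\ge\int_0^\infty\varphi$. Then $\int_0^h\psi\varphi\ge\int_0^\infty\varphi^2$.
\end{proposition}

\begin{proof}
We have $\int_0^h(\psi-\varphi)\varphi\ge\varphi(h)\int_0^h(\psi-\varphi)\ge\varphi(h)\int_h^\infty\varphi\ge\int_h^\infty\varphi^2$.
\end{proof}

Fewer imaginary whales and larger demands both make it easier to pass.

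\begin{proposition}\label{prop:monotone}
\begin{enumerate}
\item[(a)] If $0<s\le s'$, then $\alpha_k(s)\ge\alpha_k(s')+2(s'-s)$ and $\beta_k(s)\ge\beta_k(s')+(s'-s)$.
\item[(b)] For a fixed pair $(k,s)$, both surpluses are nondecreasing in $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The claim for $\beta_k$ holds because $Q_k(h)$ is nondecreasing in $h$. For $\alpha_k$, regard $s=(1-M_k(h))/h$ as a function of the cap. This function and $X_k$ are continuous and piecewise smooth. Where $s>0$ and the derivatives exist,
\[
\frac{ds}{dh}=-\frac{N_k(h)+s}{h},\qquad
\frac{dX_k}{dh}=\frac{2N_k(2h)-N_k(h)-X_k(h)}{h}\ge-\frac{2N_k(h)}{h}\ge2\,\frac{ds}{dh}.
\]
So $X_k-2s$ is nondecreasing in $h$, and hence nonincreasing in $s$. This is the claim.

(b) Let $\tilde d\ge d$, and mark the quantities at $\tilde d$ by a tilde. Then $\tilde N_k\ge N_k$ and $\tilde h\le h$, so $\tilde X_k(\tilde h)\ge X_k(h)$ term by term. Let $\varphi$ equal $N_k$ on $[0,h)$ and $0$ afterwards, and let $\psi=\tilde N_k$. Then $\int_0^{\tilde h}\psi=1-s\tilde h\ge1-sh=\int_0^\infty\varphi$. By Proposition~\ref{prop:integral},
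\[
\tilde Q_k(\tilde h)\ge\int_0^{\tilde h}\psi\varphi\ge\int_0^\infty\varphi^2=Q_k(h).\qedhere
\]
\end{proof}

One agent, or one small price increase, is worth at most two imaginary whales.

\begin{proposition}\label{prop:stable}
Suppose that $(k,s)$ passes at $d$ and $s>2$.
\begin{enumerate}
\item[(a)] If one demand is multiplied by $1-\eta$, where $0\le\eta\le1$, then $(k,s-2\eta)$ passes.
\item[(b)] If all demands are multiplied by $\lambda$, where $\frac n{n+1}\le\lambda\le1$, then $(k,s-2)$ passes.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h$ be the cap of $(k,s)$ at $d$.

(a) Let $d_i$ be the demand that changes. Then $N_k$ falls by at most $1$, and only on $I=[(1-\eta)d_i,d_i)$. For every $x>0$, the set $I\cap[0,x)$ is contained in $[(1-\eta)m,m)$, where $m=\min\{d_i,x\}$. Suppose that $M_k(h)$ falls by $uh$ and $X_k(h)$ falls by $u'$. Taking $x=h$ and $x=2h$ gives $u\le\eta$ and $u+u'\le2\eta$. Since $N_k$ is nonincreasing, $Q_k(h)$ falls by at most
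\[
2\int_{(1-\eta)m}^mN_k\le2\eta\int_0^mN_k\le2\eta,\qquad m=\min\{d_i,h\}.
\]
At the new demands, $h$ is the cap of $(k,s+u)$. The surpluses of this pair are at least $-u'-4u$ and $-2\eta-u$. Now lower the number of whales by $u+2\eta$. By Proposition~\ref{prop:monotone}(a), the surpluses become at least $4\eta-u'-2u\ge0$ and $0$.

(b) By~\eqref{eq:cap}, $1/h\le k+s\le5n/4$. At the new demands, $\lambda h$ is the cap of $(k,s+u)$, where $u=(1/\lambda-1)/h\le5/4$. The value of $X_k$ at the cap is unchanged. The value of $Q_k$ at the cap was at most $kM_k(h)\le n$ and is multiplied by $\lambda$, so it falls by at most $1$. The surpluses are therefore at least $-4u$ and $-1-u$. Lowering the number of whales by $u+2$ makes them at least $4-2u>0$ and $1$.
\end{proof}

The \emph{level} $s(d)$ is the largest $s$ such that some pair $(k,s)$ passes at $d$, or $0$ if no pair passes. The maximum exists by continuity. When $s(d)>0$, the \emph{selected pair} is the passing pair $(k,s(d))$ with the smallest $k$. By Proposition~\ref{prop:monotone}(b), the level is nondecreasing in $d$, and
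\begin{equation}\label{eq:select}
\text{if $d\le d'$ and the pair selected at $d'$ passes at $d$, then it is also selected at $d$.}
\end{equation}

\begin{definition}[Sale at $d$]
Suppose that $s(d)\ge3$. Let $(k,s)$ be the selected pair and let $h$ be its cap. Rank the agents by decreasing $\min\{d_i,2h\}$, breaking ties by index. The first $k$ agents are the winners, and the others receive nothing.

Winner $i$ receives a \emph{base share} $\min\{d_i,h\}$ and has a \emph{reserve} $r_i=h\,\chi(d_i/h)$. Lay the winners' reserves end to end on a circle of circumference $hX_k(h)$, and draw a uniformly random arc of length $sh$. Each winner also receives the length of the part of her reserve that the arc covers.
\end{definition}

The winners' demands, truncated at $2h$, form the same multiset as the $k$ largest demands truncated at $2h$. So the base shares sum to $M_k(h)$, and the reserves do sum to $hX_k(h)\ge4sh$. We write $A_i(d)$ for agent $i$'s expected share. For a winner,
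\begin{equation}\label{eq:share}
A_i(d)=\min\{d_i,h\}+\frac{s\,r_i}{X_k(h)}\le\min\Bigl\{d_i,\ \frac{3h+d_i}{4}\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:sale}
The sale at $d$ always produces an admissible allocation. A winner $i$ receives at most $\min\{d_i,2h\}$, and she receives exactly this amount with positive probability.
\end{proposition}

\begin{proof}
The shares sum to $1$ by~\eqref{eq:cap}. They are at least the base shares, so $Q(a)\ge Q_k(h)\ge(1-g)k$. A winner's base share and reserve add up to $\min\{d_i,2h\}$. Since $r_i\le h<sh$, the arc covers her whole reserve with positive probability.
\end{proof}

Next we let the price move.

\begin{definition}[Gini candle mechanism]
If $g\max K<12$, sell equal shares at price $1$ to $\max K$ fixed agents. Otherwise, proceed as follows.

There is a \emph{grid step} at each price $(1+1/n)^j$, $j\ge0$, and an \emph{exit step} at price $v_i$ for each agent $i$. Number the steps $t=1,2,\ldots$ by increasing price $p_t$. At equal prices, the grid step comes first and the exits follow by index. An agent is \emph{active} at the steps strictly before her exit. Let $d^t$ be the demand vector at step $t$, and put
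\[
f_t=\exp\Bigl(\frac{7-s(d^t)}{14}\Bigr),\qquad F_t=f_1+\cdots+f_t,\qquad F_0=0.
\]
Draw $\xi$ uniformly from $(0,1)$. Stop at the first step with $F_t\ge\xi$, and run the sale at $d^t$ at price $p_t$.
\end{definition}

We call step $t$ \emph{live} if $F_{t-1}<1$. The mechanism stops at a live step $t$ with probability $\min\{f_t,1-F_{t-1}\}>0$, and it never reaches any other step.

\begin{theorem}\label{thm:feasible}
The Gini candle mechanism is well defined and always returns a feasible outcome. There are at most $2n(1+\ln\OPT)$ live steps, and each has level at least $3$.
\end{theorem}

\begin{proof}
The case $g\max K<12$ is immediate. Otherwise, let $k=\max K$ and $s=gk/4\ge3$. At the first step all demands are at least $1$. The cap of $(k,s)$ is then $h=1/(k+s)$, with $X_k(h)=k\ge4s$ and
\[
Q_k(h)=\frac{k^2}{k+s}\ge k-s\ge(1-g)k+s.
\]
So the first level is at least $3$.

If step $t+1$ is live, then $f_t<1$, so $s(d^t)>7$. Between the two steps, the price rises by a factor of at most $1+1/n$ and at most one agent leaves. Proposition~\ref{prop:stable} gives $s(d^{t+1})>3$.

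Thus the sale is defined at every live step. Its outcome is feasible by Proposition~\ref{prop:sale}, because only active agents receive anything and they have $v_i\ge p_t$. In particular, $p_t\le\OPT$ at every live step. The number of such steps is at most $n+1+\ln\OPT/\ln(1+1/n)\le2n(1+\ln\OPT)$. Hence $F_t$ reaches $1$ and the mechanism stops.
\end{proof}

As functions of the cap $h$, the products $h\alpha_k$ and $h\beta_k$ are piecewise polynomials of degree at most two, with $O(n)$ pieces. So each step takes polynomially many arithmetic operations and square roots. Valuations are used only as exit times.

\section{Incentives and Revenue under the Gini Candle Mechanism}

An agent can lower the level by understating her budget, and this makes an early stop more likely. We show that she loses at least as much through her share. In the next two propositions, we fix an agent $i$ and the other agents' demands. We write $s(y)$ and $A(y)$ for the level and for her expected share when her demand is $y$.

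\begin{proposition}\label{prop:same}
Let $y\le y'$ and $s(y)\ge3$. If the same pair is selected at $y$ and at $y'$, then $A(y)\le A(y')$.
\end{proposition}

\begin{proof}
We may assume that $y<y'$ and that $i$ wins at $y$. Let $(k,s)$ be the pair, with caps $h$ at $y$ and $h'$ at $y'$. The two functions $N_k$ agree on $[0,y)$.

If $y\ge h$, then $h'=h$. Agent $i$'s rank can only improve, so the winners are the same. Her reserve weakly grows and the other reserves are unchanged. Her base share stays at $h$, and her expected part of the arc weakly grows.

If $y<h$, then $M_k(y)+sy<1$ at both demands, so $y<h'$. An agent $j$ who outranks $i$ at $y'$ has $d_j\ge\min\{y',2h'\}>y$, so she also outranks $i$ at $y$. Hence $i$ wins at $y'$, and $A(y')\ge\min\{y',h'\}>y=A(y)$.
\end{proof}

The following inequality is the heart of the analysis. It allows both the level and the number of winners to change.

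\begin{proposition}\label{prop:key}
If $y<y'$ and $s(y)\ge3$, then
\[
A(y)\,e^{-s(y)/14}\le A(y')\,e^{-s(y')/14}.
\]
\end{proposition}

\begin{proof}
Let $(k,s)$ be selected at $y$ and $(k',s')$ at $y'$. Put $\Delta=s'-s\ge0$. Let $z$ be the smallest demand in $[y,y']$ at which $(k',s')$ passes. By~\eqref{eq:select}, this pair is selected at $z$, so $A(z)\le A(y')$ by Proposition~\ref{prop:same}. If $z=y$, then $\Delta=0$ and we are done. So let $z>y$. Since $1-x\le e^{-x}$, it suffices to prove
\begin{equation}\label{eq:goal}
A(y)\le(1-\Delta/14)\,A(z).
\end{equation}
Proposition~\ref{prop:stable}(a) with $\eta=1-y/z$ gives $s\ge s'-2\eta$. That is,
\begin{equation}\label{eq:gap}
z-y\ge\Delta z/2 .
\end{equation}

Let $h'$ be the cap of $(k',s')$ at $z$. Every small decrease of $z$ makes this pair fail. By locality, $z\le2h'$, and fewer than $k'$ other agents have demand at least $z$. In particular, $i$ wins at $z$. If $z\le h'$, then $A(z)=z$ and $A(y)\le y$, so~\eqref{eq:goal} follows from~\eqref{eq:gap}.

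We then consider $h'<z\le2h'$. A small decrease of $z$ changes neither the cap nor the Gini surplus. It must therefore make the reserve surplus negative. By continuity, $X_{k'}(h')=4s'$ at $z$, and so
\begin{equation}\label{eq:Az}
A(z)=\frac{3h'+z}{4}.
\end{equation}
Let $H\ge h'$ be the cap of the mixed pair $(k',s)$ at $z$. We claim that
\begin{equation}\label{eq:Ay}
A(y)\le\frac{3H+y}{4}.
\end{equation}

Let $h$ be the cap of $(k,s)$ at $y$. By~\eqref{eq:share}, the claim holds if $i$ loses at $y$, if $y\le H$, or if $h\le H$. Suppose instead that $i$ wins at $y$, that $H<y$, and that $H<h$. We derive a contradiction.

Since $H<y<z$, locality shows that $(k',s)$ has cap $H$ at $y$ as well, with the same Gini surplus as at $z$. That surplus is at least $\Delta$ by Proposition~\ref{prop:monotone}(a). Caps are nonincreasing in the winner number, so $H<h$ forces $k<k'$. Next, $H<y<z\le2H$, so $\chi(y/H)>\chi(y/h)$. Agent $i$ wins at $y$ and $y<2h$, so $y$ is among the $k$ largest demands. Therefore, at demand $y$,
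\[
X_{k'}(H)\ge X_k(H)>X_k(h)\ge4s .
\]
So $(k',s)$ passes at $y$, with a positive reserve surplus and a Gini surplus of at least $\Delta$. If $\Delta=0$, this contradicts $z>y$. If $\Delta>0$, then $(k',s+\epsilon)$ passes at $y$ for small $\epsilon>0$, which contradicts $s=s(y)$. This proves~\eqref{eq:Ay}.

It remains to compare $H$ with $h'$, both at demand $z$. The pair $(k',s)$ passes there, so $N_{k'}(H)\ge X_{k'}(H)\ge4s$. Subtracting the two instances of~\eqref{eq:cap} gives
\[
\Delta h'=M_{k'}(H)-M_{k'}(h')+s(H-h')\ge5s(H-h')\ge15(H-h').
\]
Hence $H-h'\le\Delta z/15$. Together with~\eqref{eq:gap}, \eqref{eq:Az} and~\eqref{eq:Ay}, this yields
\[
A(z)-A(y)\ge\frac{z-y}{4}-\frac{3(H-h')}{4}\ge\frac{\Delta z}{8}-\frac{\Delta z}{20}\ge\frac{\Delta z}{14}\ge\frac{\Delta}{14}A(z),
\]
which is~\eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:truthful}
For all $n$, $g$ and $K$, the Gini candle mechanism is truthful in expectation.
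\end{theorem}

\begin{proof}
If $g\max K<12$, the outcome does not depend on the reports. Otherwise, fix agent $i$ and the others' reports. Consider the sequence of all steps except $i$'s exit. Its prices, and the other agents' demands along it, do not depend on $i$'s report. Run the mechanism on this sequence with $i$ always active and with budget $b$. Let $w_t(b)$ be the probability of stopping at step $t$ times her expected share there. Thus $w_t(b)=0$ if $t$ is not live, and otherwise
\[
w_t(b)=\min\bigl\{f_t\,A_i(d^t),\ (1-F_{t-1})\,A_i(d^t)\bigr\}.
\]

We first show that $w_t(b)$ is nondecreasing in $b$. As $b$ grows, all levels weakly grow. So every $f_t$ and $F_t$ weakly falls, and live steps stay live. By Proposition~\ref{prop:key}, $f_tA_i(d^t)$ weakly grows, and hence so does $A_i(d^t)$. Both terms of the minimum therefore weakly grow.

A report $(v,b)$ inserts $i$'s exit after a prefix $P(v)$ of the sequence. Within this prefix the actual run agrees with the run above, and afterwards she receives nothing. If $b\le b_i$, her expected utility is
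\[
\sum_{t\in P(v)}(v_i-p_t)\,w_t(b)\le\sum_t\max\{v_i-p_t,0\}\,w_t(b_i).
\]
The right side is her truthful utility, since $P(v_i)$ contains every step with $p_t<v_i$ and no step with $p_t>v_i$.

Now let $b>b_i$, and suppose that the report $(v,b)$ does not give expected utility $-\infty$. Take a step $t\in P(v)$ that is live under this report. Put $y=b_i/p_t$ and $y'=b/p_t$. Let $(k,s)$ be the pair selected at $y'$, with cap $h$. If $i$ wins at $y'$, then by Proposition~\ref{prop:sale} she must buy $\min\{y',2h\}$ with positive probability, so $y\ge2h$. If she loses, then $k$ other agents have demand at least $\min\{y',2h\}$. In both cases, replacing $y'$ by $y$ leaves $N_k$ unchanged on $[0,2h)$. By locality and~\eqref{eq:select}, the same pair is selected at $y$, with the same cap. The winners, the lottery and $f_t$ are then also the same. This holds at every live step of $P(v)$, so $(v,b)$ gives her the same utility as $(v,b_i)$. We have already shown that this is at most her truthful utility.
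\end{proof}

We now turn to revenue. The level is high whenever the sale could go ahead without the largest agents. In the rest of this section, $D\ge1$ is an integer and
\[
\lambda_D=\begin{cases}1&\text{if }K=\{k_0,k_0+1,\ldots,n\},\\ 1-D/k_0&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:level}
Let $Z$ be a set of $D$ agents with the largest demands in $d$. If some admissible allocation $a\le\lambda_Dd$ gives nothing to $Z$, then $s(d)\ge gD/4$.
\end{proposition}

\begin{proof}
Let $\ell\in K$ be a winner number for which $a$ is admissible, and let $\nu(x)=|\{i:a_i>x\}|$. We first find $k\in K$ and a nonincreasing step function $\varphi$, positive exactly on some interval $[0,L)$, such that
\begin{equation}\label{eq:phi}
\int_0^\infty\varphi=1,\qquad\int_0^\infty\varphi^2\ge(1-g)(k-D),\qquad N_k\ge\varphi+D\ \text{ on }[0,L).
\end{equation}
Note that if an agent outside $Z$ has demand above $x$, then so do all agents in $Z$.

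If $K=\{k_0,\ldots,n\}$, take $k=\min\{n,\ell+D\}$ and $\varphi=\nu$. Then $\int\varphi^2=Q(a)\ge(1-g)\ell$. When $\nu(x)>0$, at least $\nu(x)+D$ demands exceed $x$, and $\nu(x)+D\le k$.

Otherwise, take $k=\ell$, $\mu=1-D/k$ and $\varphi(x)=\mu\,\nu(\mu x)$. The existence of $a$ implies $\mu\ge\lambda_D>0$, and we have $a\le\mu d$. Then $\int\varphi=1$ and $\int\varphi^2=\mu Q(a)\ge(1-g)(k-D)$. When $\varphi(x)>0$, at least $\nu(\mu x)+D\ge\varphi(x)+D$ demands exceed $x$, and $\varphi(x)+D\le\mu k+D=k$. So~\eqref{eq:phi} holds in both cases.

Let $s=gD/4$ and let $h$ be the cap of $(k,s)$. Since $M_k(L)>1$, we have $h<L$. Apply Proposition~\ref{prop:integral} with $\psi=N_k+s$, whose integral over $[0,h)$ is $1$:
\[
(1-g)(k-D)\le\int_0^h(N_k+s)\varphi\le\int_0^h(N_k+s)(N_k-D)=Q_k(h)+sM_k(h)-D .
\]
As $M_k(h)\le1$, the Gini surplus is at least $gD-2s\ge0$.

If $2h\le L$, then $X_k(h)\ge D$ by~\eqref{eq:phi}. If $2h>L$, then
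\[
hX_k(h)\ge\int_h^L\varphi=1-\int_0^h\varphi=\int_0^h(N_k+s-\varphi)\ge Dh .
\]
In both cases $X_k(h)\ge D\ge4s$. So $(k,s)$ passes.
\end{proof}

\begin{theorem}\label{thm:revenue}
On every profile and for every integer $D\ge1$, the price $p$ of the Gini candle mechanism satisfies
\[
\Pr\bigl[\,p<\lambda_D\,\OPT_{-D}\bigr]\le4n(1+\ln\OPT)\,e^{-gD/56}.
\]
\end{theorem}

\begin{proof}
We may assume that $\lambda_D\OPT_{-D}>0$, which implies $D<\max K$. If $g\max K<12$, the right side exceeds $1$.

Otherwise, take a step $t$ with $p_t<\lambda_D\OPT_{-D}$, and let $Z$ be a set of $D$ agents with the largest demands in $d^t$. There is a feasible outcome $(p^*,a)$ that gives nothing to $Z$ and has $\lambda_Dp^*>p_t$. An agent with $a_i>0$ has $v_i\ge p^*>p_t$, so she is active, and $a_i\le b_i/p^*\le\lambda_Dd^t_i$. By Proposition~\ref{prop:level}, the mechanism stops at this step with probability at most $f_t\le e^{1/2}e^{-gD/56}$. Summing over the at most $2n(1+\ln\OPT)$ live steps gives the bound.
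\end{proof}

The mechanism does not depend on $D$, so the guarantee holds for all $D$ at once. The next proposition relates the benchmark to a first-best revenue with no agent removed.

\begin{proposition}\label{prop:firstbest}
Suppose that $g'=g-2D/k_0>0$. Let $(p^*,a^*)$ be a first-best outcome under the Gini cap $g'$, and let $\sigma$ be the sum of the $D$ largest shares in $a^*$. Then $\sigma<g$ and, under the cap $g$, we have $\OPT_{-D}\ge(1-\sigma)p^*$.
\end{proposition}

\begin{proof}
Let $k$ be the winner number of $a^*$. For each $i$, the sum $\sum_j\min\{a^*_i,a^*_j\}$ is at most $1$ and at most $ka^*_i$. Using the first bound for the $D$ largest shares and the second for the rest gives $(1-g')k\le Q(a^*)\le D+k(1-\sigma)$. So $\sigma\le g'+D/k<g$.

Let $|Z|\le D$, and let $\sigma_Z\le\sigma$ be the share held by $Z$. Setting the shares of $Z$ to $0$ lowers $Q$ by at most $2D$, so $Q$ remains at least $(1-g)k$. Now divide the remaining shares by $1-\sigma_Z$ and multiply the price by $1-\sigma_Z$. This does not lower $Q$, and the remaining agents' payments are unchanged. The new outcome is feasible.
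\end{proof}

For example, suppose that $g$ is fixed, that $k_0$ is a constant fraction of $n$ as in the experiments of~\cite{GWS}, and that $\ln\OPT$ is at most polynomial in $n$. Then with high probability, the mechanism earns a fraction $1-\sigma-O(\log n/n)$ of the first-best revenue under a cap $g-O(\log n/n)$. If the largest share in that first-best allocation is $\theta$, then $\sigma=O(\theta\log n)$. However large the whales are, we still have $\sigma<g$. So a Gini cap below $1$ gives a constant-factor guarantee against this benchmark, with no assumption that agents are small.

We also obtain the limit in~\cite[Theorem 2]{GWS} under truthful reporting, for types that are at least $1$. Fix $g$ and $k_0$, let $K=\{k_0,\ldots,n\}$, and draw valuations \emph{i.i.d.} with essential supremum $U<\infty$. Any $\max\{k_0,\lceil U\rceil\}$ agents with valuations above $U-\epsilon$ can buy equal shares at price $U-\epsilon$, and almost surely there are $\Omega(n)$ such agents. For $D=\lceil(224/g)\ln n\rceil$, the failure probabilities in Theorem~\ref{thm:revenue} are summable in $n$. Hence the revenue tends to $U\ge\OPT$ almost surely.

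\section{Lower Bounds}

We finally show that the exponential tail in Theorem~\ref{thm:revenue} cannot be avoided, and that stronger notions of truthfulness need far more removals. The reason is that a rich agent can always pose as a poor one. So any surplus that agents enjoy when money is scarce must partly persist when money is plentiful.

\begin{theorem}\label{thm:lower}
Let $n\in K$ and let $D$ be an integer with $1\le D\le gn/20$. Consider the profiles in which every budget is $1$ or $2$ and all agents have the same valuation, which is at most $2n$. Suppose that a mechanism satisfies $\Pr[p<\OPT_{-D}]\le\delta$ on all these profiles, where $\delta<1$.
\begin{enumerate}
\item[(a)] If it is truthful in expectation, then $\delta\ge\frac1{4n}\,(g/25)^{2D+1}$.
\item[(b)] If it is universally truthful, then $(2D+2)\,\delta+4(2D+1)^2/n\ge1$.
\item[(c)] It cannot be both deterministic and truthful.
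\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=\lceil gn/5\rceil$, $T=2D+1$ and $V=n+m+1$. Since $gn\ge20$, we have $4D\le m\le gn/4$, $m+T\le2gn/5$ and $V\le2n$. All agents have valuation $V$. We identify a profile with its set $R$ of \emph{rich} agents, who have budget $2$. The others are \emph{poor} and have budget $1$. We only use profiles with $m\le|R|\le m+T$.

Let $|R|=j$. Remove at most $D$ agents, and allocate the coin in proportion to the remaining budgets. This allocation has
\[
Q(a)\ge\frac{(n-D)^2}{n+j}\ge n-2D-j\ge(1-g)n,
\]
so it is admissible. Hence $\OPT_{-D}\ge\min\{V,n+j-2D\}\ge V-T\ge n$. Every feasible price is at most $\min\{V,n+j\}$. We call an outcome \emph{good} if $p\ge\OPT_{-D}$, and we record four facts.
\begin{enumerate}
\item[(i)] If $j=m$, every feasible outcome has $p\le V-1$.
\item[(ii)] If $j=m+T$, every good outcome has $p=V$.
\item[(iii)] In a good outcome, the rich hold at most $2j/n\le4/5$ of the coin.
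\item[(iv)] In a good outcome, the unspent money is at most $n+j-(V-T)<2T$. So fewer than $2T$ agents receive nothing.
\end{enumerate}
Let $u_i(R)\ge0$ be agent $i$'s expected utility at $R$. A rich agent can report budget $1$, so truthfulness gives
\begin{equation}\label{eq:mimic}
u_i(R\cup\{i\})\ge u_i(R)\qquad\text{for }i\notin R.
\end{equation}

(a) Let $W(R)=\sum_iu_i(R)=V-\mathbb E[p]$, and let $W_j$ be its average over the sets $R$ of size $j$. Outcomes that are not good contribute at most $\delta V$ to $W(R)$. By (iii), $\sum_{i\notin R}u_i(R)\ge(W(R)-\delta V)/5$. Summing over $R$ and using~\eqref{eq:mimic}, we get
\[
\binom nj\frac{W_j-\delta V}{5}\le\sum_{|R|=j}\ \sum_{i\notin R}u_i(R\cup\{i\})\le\binom n{j+1}W_{j+1}.
\]
The ratio of the binomial coefficients is $(j+1)/(n-j)\ge g/5$. Since $W_{j+1}\ge0$, it follows that $W_{j+1}\ge\rho\,(W_j-\delta V)$, where $\rho=g/25$. By (i), $W_m\ge1$. Therefore
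\[
W_{m+T}\ge\rho^T-\delta V(\rho+\rho^2+\cdots)\ge\rho^T-\delta V.
\]
By (ii), $W_{m+T}\le\delta V$. Hence $\delta\ge\rho^T/(2V)\ge\rho^T/(4n)$.

For the other two parts, we note what~\eqref{eq:mimic} says about a deterministic truthful mechanism. If the price at $R$ is below $V$ and a poor agent $i$ has a positive share, then her utility is positive. So the price at $R\cup\{i\}$ is also below $V$.

(b) Draw the deterministic mechanism. Independently, start from a fixed set of $m$ rich agents and, $T$ times, make a uniformly random poor agent rich. By (i), (ii) and the observation above, one of two events must occur. Either one of the $T+1$ outcomes is not good, or at some good outcome the next agent to be made rich has share $0$. The first event has probability at most $(T+1)\delta$. There are always at least $n/2$ poor agents, so by (iv) the second has probability at most $T\cdot2T/(n/2)$. Hence $(T+1)\delta+4T^2/n\ge1$.

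(c) For a deterministic mechanism, $\delta<1$ means that all its outcomes on these profiles are good. By (iii), some poor agent always has a positive share. Start with $m$ rich agents and make such an agent rich, $T$ times. The price starts below $V$ by (i), and truthfulness keeps it below $V$. This contradicts (ii).
\end{proof}

Combining Theorems~\ref{thm:truthful}, \ref{thm:revenue} and~\ref{thm:lower} determines the cost of truthfulness in expectation. Fix $g$, let $K=\{k_0,\ldots,n\}$, and consider all profiles with $\OPT\le2^n$. The smallest $D$ for which such a mechanism can earn $\OPT_{-D}$ with probability $1-n^{-2}$ on every profile is $\Theta(\log n)$.

We have not optimized the constants or their dependence on $g$. The lower bounds concern reaching $\OPT_{-D}$ exactly. They do not rule out a deterministic mechanism that earns a $1-o(1)$ fraction of it, and we leave that question open.

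\end{document}
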